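# Optimal Lipschitz Constants for Sweeping Pareto Coverage Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference-conditioned policy should be Pareto optimal, cover the Pareto front, and change slowly with the preference. Smooth Tchebycheff scalarization achieves this in tabular multi-objective Markov decision processes (MOMDPs), with a Lipschitz constant that depends on the instance once dense coverage is required. We determine the best worst-case constant over all maps from preferences to returns, whatever the scalarization or architecture. For Pareto-optimal outputs that are $\varepsilon$-dense in the front, it is $\Theta(1)$ for two objectives, $\Theta(\varepsilon^{-1/2})$ for three, and $\Theta(\varepsilon^{-1})$ for every fixed number $m\ge4$. If outputs may lie within distance $\varepsilon$ of the front, it is $\Theta(\varepsilon^{-(m-2)/(m-1)})$. For approximate Pareto or convex coverage sets, it is $\Theta(\varepsilon^{-(m-2)/(2m-2)})$. The lower bounds hold for one-state MOMDPs. The upper bounds use the fact, proved here, that any two Pareto-optimal points of a polytope in the unit cube are joined within the front by a path whose length is bounded in terms of $m$ alone.

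## 1 Introduction

In multi-objective reinforcement learning, a single policy conditioned on a preference vector $\omega$ often represents all trade-offs between $m$ objectives. Varying $\omega$ moves its return vector through the achievable set. We call this map a *sweep*. Its Lipschitz constant measures how much a small change of preference can affect the returns.

Kubo, Nakanishi and Ishii [1] study the sweep defined by smooth Tchebycheff (STCH) scalarization [2]. They prove that it takes Pareto-optimal values, reaches the whole front, and is Lipschitz on preferences whose entries are at least $\delta$. For a fixed temperature and utopia point, their bound is of order $\delta^{-2}$.

The cutoff $\delta$ needed for $\varepsilon$-dense coverage depends on the instance. For example, let the achievable set be the segment from $(0,1)$ to $(1,1-\eta)$. For fixed STCH parameters and fixed $\delta$, the two partial derivatives of the utility have bounded ratio, so the sweep is constant when $\eta$ is small. This leaves open whether another sweep admits a bound depending only on $\varepsilon$ and $m$, and whether such a bound must grow as $\varepsilon\to0$.

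We answer both questions with matching bounds. Table 1 gives the result for three notions of optimality and three notions of coverage, defined in Section 2.2. Its upper left entry is the setting of [1].

| Outputs | $\varepsilon$-dense | $\varepsilon$-PCS or $\varepsilon$-CCS |
|---|---|---|
| exact | $\varepsilon^{-1/2}$ for $m=3$; $\ \varepsilon^{-1}$ for $m\ge4$ | $\varepsilon^{-\alpha/2}$ |
| $\varepsilon$-close | $\varepsilon^{-\alpha}$ | $\varepsilon^{-\alpha/2}$ |
| $\varepsilon$-undominated | $\varepsilon^{-\alpha/2}$ | $\varepsilon^{-\alpha/2}$ |

*Table 1. Order of the optimal worst-case Lipschitz constant for $m\ge3$, where $\alpha=(m-2)/(m-1)$.*

We make three contributions.

1. We construct MOMDPs on which every sweep obeys the lower bounds in Table 1. With three or more objectives, no scalarization gives both Pareto optimality and full coverage with a uniform Lipschitz constant.
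2. We prove matching upper bounds that are independent of the numbers of states and actions and of the conditioning of the front.
3. We show that if raising the weight of an objective must never hurt that objective, the rate in the last column becomes $\Theta(\varepsilon^{-1/2})$. An explicit variant of STCH attains it.

## 2 Preliminaries

### 2.1 Multi-objective discounted MDP

Consider a finite MOMDP with discount $\gamma$ and rewards normalized to $[0,1-\gamma]^m$. The returns of its stationary policies form a convex polytope $\mathcal J\subset[0,1]^m$ [1, Section 2.2]. Every such polytope arises from a one-state MOMDP, by giving each vertex $v$ an action with reward $(1-\gamma)v$.

Let $\mathcal P$ be the Pareto front of $\mathcal J$. A point belongs to $\mathcal P$ if and only if it maximizes over $\mathcal J$ a linear functional with strictly positive coefficients ([3]; see also [1, Lemma A.2]). Thus $\mathcal P$ is a finite union of faces.

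Norms are Euclidean unless marked. Constants $c,C>0$, and those in asymptotic notation, depend only on $m$. We assume that $\varepsilon$ is sufficiently small in terms of $m$.

Write $S(x)=\sum_i x_i$, and let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$. If $\min_i z_i\le0\le\max_i z_i$, then $|S(z)|/m\le\|Qz\|_\infty$, so

$$\|z\|\le(1+\sqrt m)\,\|Qz\|. \tag{1}$$

This applies to the difference of any two points of $\mathcal P$.

### 2.2 Sweeps, optimality and coverage

Let $\Omega$ be the probability simplex in $\mathbb R^m$, and let $\Omega_\delta=\{\omega\in\Omega:\min_i\omega_i\ge\delta\}$. A *sweep* is a continuous map $\phi:\Omega_\delta\to\mathcal J$, for any $\delta\in[0,1/m)$. Its values are its *outputs*.

A sweep is

- *exact* if every output lies in $\mathcal P$;
- *$\varepsilon$-close* if every output is within distance $\varepsilon$ of $\mathcal P$;
- *$\varepsilon$-undominated* if no output $x$ admits $y\in\mathcal J$ with $y_i>x_i+\varepsilon$ for all $i$.

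A sweep is

- *$\varepsilon$-dense* if every point of $\mathcal P$ is within distance $\varepsilon$ of an output;
- an *$\varepsilon$-PCS* (Pareto coverage set) if for every $x\in\mathcal J$ some output is at least $x-\varepsilon\mathbf 1$ coordinatewise;
- an *$\varepsilon$-CCS* (convex coverage set) if for every $\lambda\in\Omega$ some output maximizes $\langle\lambda,\cdot\rangle$ over $\mathcal J$ to within $\varepsilon$.

In each list, every condition implies the next. The *cost* of a set of conditions is

$$\sup_{\mathcal J}\ \inf\{\operatorname{Lip}(\phi):\phi\text{ is a sweep of }\mathcal J\text{ satisfying them}\}.$$

Both $\phi$ and $\delta$ may depend on $\mathcal J$ and $\varepsilon$.

A sweep is *responsive* if, for each $i$, the coordinate $\phi_i$ is nondecreasing as $\omega$ moves along a line toward the vertex $e_i$. Such a move raises the weight of objective $i$ and preserves the ratios of the other weights.

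## 3 Optimal Sweeps

### 3.1 Main results

**Theorem 3.1 (Optimal Lipschitz constants).** *Fix $m\ge3$ and let $\alpha=(m-2)/(m-1)$.*

1. *Exact $\varepsilon$-dense sweeps have cost $\Theta(\varepsilon^{-1/2})$ if $m=3$ and $\Theta(\varepsilon^{-1})$ if $m\ge4$.*
2. *Sweeps that are $\varepsilon$-close and $\varepsilon$-dense have cost $\Theta(\varepsilon^{-\alpha})$.*
3. *Each of the other seven pairs of an optimality condition and a coverage condition has cost $\Theta(\varepsilon^{-\alpha/2})$.*

For $m=2$, all nine costs are $\Theta(1)$. The front is a monotone polygonal arc of length at most 2, which can be traversed at constant speed. The segment from $e_1$ to $e_2$ gives the lower bound.

**Theorem 3.2 (Responsive sweeps).** *Fix $m\ge3$. Under each of the three optimality conditions, responsive $\varepsilon$-PCS sweeps and responsive $\varepsilon$-CCS sweeps have cost $\Theta(\varepsilon^{-1/2})$. The upper bound is attained on $\Omega_\delta$, for a suitable $\delta=\Theta(\sqrt\varepsilon)$, by*

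$$\phi(\omega)=\arg\min_{x\in\mathcal J}\sum_i\omega_i^2e^{-x_i}. \tag{2}$$

### 3.2 From short paths to a single sweep

Our upper bounds cover the front by pieces and then connect the pieces. The connections must be short and must remain Pareto optimal.

**Theorem 3.3 (Short paths in the front; proof in Appendix A).** *Any two points of $\mathcal P$ are joined by a polygonal path in $\mathcal P$ of length at most $C\operatorname{diam}\mathcal P$.*

An *$A$-patch* in a set $E$ is an $A$-Lipschitz map $[-1,1]^{m-1}\to E$.

**Lemma 3.4 (Gluing).** *Suppose any two points of $E\subset\mathcal J$ are joined in $E$ by a path of length at most $A$. Given $M$ $A$-patches in $E$, there is a sweep $\phi:\Omega\to E$ whose image contains their images, with $\operatorname{Lip}(\phi)\le CAM^{1/(m-1)}$.*

*Proof.* Fix $o\in E$. For a patch $\psi$, let $\sigma:[0,1]\to E$ be a constant-speed path of length at most $A$ from $\psi(0)$ to $o$. With $r=\|u\|_\infty$, extend $\psi$ to $[-3,3]^{m-1}$ by

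$$\psi\big((2-r)u/r\big)\quad(1\le r\le2),\qquad \sigma(r-2)\quad(2\le r\le3).$$

The extension is $CA$-Lipschitz and equals $o$ on the boundary. The simplex $\Omega$ contains $M$ disjoint cubes of side $cM^{-1/(m-1)}$. Place one rescaled extension on each cube, and set $\phi=o$ elsewhere. ∎

### 3.3 Upper bounds

**Proposition 3.5 (Dense coverage; proof in Appendix B).** *Let $m\ge3$. Every $\mathcal J$ has*

- *(a) an exact $\varepsilon$-dense sweep with Lipschitz constant $O(\varepsilon^{-1})$;*
- *(b) an $\varepsilon$-close, $\varepsilon$-dense sweep with Lipschitz constant $O(\varepsilon^{-\alpha})$;*
- *(c) if $m=3$, an exact $\varepsilon$-dense sweep with Lipschitz constant $O(\varepsilon^{-1/2})$.*

**Proposition 3.6 (Coverage by STCH patches; proof in Appendix C).** *Let $m\ge3$. Every $\mathcal J$ has*

- *(a) an exact $\varepsilon$-PCS sweep with Lipschitz constant $O(\varepsilon^{-\alpha/2})$;*
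- *(b) an $\varepsilon$-undominated sweep whose image contains $\mathcal P$, with Lipschitz constant $O(\varepsilon^{-\alpha/2})$;*
- *(c) an exact responsive $\varepsilon$-PCS sweep of the form (2), with Lipschitz constant $O(\varepsilon^{-1/2})$.*

By the implications in Section 2.2, these propositions give all upper bounds in Theorems 3.1 and 3.2.

## 4 Hard Instances

Both constructions produce a front with many narrow branches. Coverage forces a sweep to visit every branch, and optimality forces a detour of constant length between any two visits. Throughout this section, $k=m-2$.

### 4.1 A comb

Let $m\ge3$, and let $1/h$ be a large integer. Choose a set $\mathcal T\subset[1/4,3/4]^k$ of centers of cells of the grid $h\mathbb Z^k$, with pairwise distances greater than $6\sqrt k\,h$ and with $|\mathcal T|\ge ch^{-k}$. The *comb* is the convex hull of the base points

$$\big(t,\ 1-\|t\|^2/k,\ 1\big),\qquad t\in h\mathbb Z^k\cap[0,1]^k,$$

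and the tips

$$\big(p,\ 1-\|p\|^2/k,\ 0\big),\qquad p\in\mathcal T.$$

A tip gives up the last objective entirely in exchange for a gain of order $h^2$ over mixtures of base points. An even mixture of two tips loses that gain and is dominated.

**Proposition 4.1 (Proof in Appendix D).**

- *(a) If $48\varepsilon\le h^2\le100\varepsilon$, every $\varepsilon$-undominated $\varepsilon$-CCS sweep of the comb has Lipschitz constant at least $c\varepsilon^{-\alpha/2}$. If it is responsive, the constant is at least $c\varepsilon^{-1/2}$.*
- *(b) If $\varepsilon\le h\le2\varepsilon$, every $\varepsilon$-close, $\varepsilon$-dense sweep of the comb has Lipschitz constant at least $c\varepsilon^{-\alpha}$.*

### 4.2 Bent branches

For $m\ge4$ the branches can bend. Their tips can then fill an $(m-1)$-dimensional region at spacing of order $\varepsilon$, while every branch avoids all the other tips.

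Put $a=8\varepsilon$, $\mathcal T=a\mathbb Z^k\cap[0,1/4]^k$, $M=|\mathcal T|$ and $v=(a/2,a/4,\dots,a/4)$. For $p\in\mathcal T$, let $\Gamma_p\subset[0,1]^k$ be the polygonal path

$$p\ \to\ p+v\ \to\ p+v+\tfrac12\mathbf 1\ \to\ \mathbf 1.$$

Let $N=M\lfloor1/(2\varepsilon)\rfloor$ and $h=1/N$. Divide $[0,1]$ into closed intervals $I_1,\dots,I_N$ of length $h$, with midpoints $t_j$. Let $p_1,\dots,p_N$ run cyclically through $\mathcal T$.

Parametrize $\Gamma_{p_j}$, starting at $p_j$, by a map $g_j$ that is affine on each edge and has breakpoints $0=r_0<r_1<r_2<r_3=h/2$. All three edge vectors have strictly positive entries. By making each parameter interval sufficiently long relative to the previous one, we ensure that every coordinate of every $g_j$ is concave.

Define

$$y(t)=g_j(|t-t_j|)\quad(t\in I_j),\qquad X(t)=\big(t,\ 1-t^2,\ y(t)\big).$$

Note that $y(t)=\mathbf 1$ at the endpoints of each $I_j$. Let $\mathcal J$ be the convex hull of the points $X(t)$ at the *nodes* $t=t_j\pm r_i$.

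**Proposition 4.2 (Proof in Appendix D).** *For $m\ge4$, every exact $\varepsilon$-dense sweep of this polytope has Lipschitz constant at least $c/\varepsilon$.*

These propositions give all lower bounds in Theorems 3.1 and 3.2. The case $m=3$ of Theorem 3.1(1) follows from Proposition 4.1(b), since then $\alpha=1/2$.

In a one-state MOMDP, the returns of policies $\pi,\pi'$ differ by at most $\sqrt m\,\|\pi-\pi'\|_1$. The same lower bounds therefore hold for the map from preferences to action probabilities.

## 5 Related Work

**Regularity of particular sweeps.** The closest result is [1, Theorem 2.3]. Roy, So and Ma [4] prove Lipschitz dependence on linear weights for smooth, strongly convex objectives. SURF [5] reparametrizes two-objective fronts by arc length, which is the construction we use for $m=2$. SURFACE [6] matches distributions on fronts under smoothness and nondegeneracy assumptions. Our lower bounds apply to all sweeps, and our upper bounds require no such assumptions. Abernethy, Schapire and Syed [7] find a related distinction between two and three coordinates in the convergence of exponential-loss minimizers.

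**Geometry of the front.** Efficient sets of convex sets are known to be contractible [8] and, in the compact case, arcwise connected [9]. Theorem 3.3 gives a quantitative form of connectedness, uniform over polytopes. Its proof uses an auxiliary length estimate in the style of the theory of self-contracted curves [10–12]. The sum-of-widths argument in that estimate comes from this literature, in particular [12, Theorem 3.5]. We prove the version we need and claim no priority for it.

**Approximate coverage sets.** Our PCS and CCS conditions are additive versions of those in [13, 14], where the quantity of interest is the number of solutions. The $\sqrt\varepsilon$ spacing in the comb is the usual scale for approximating curved convex bodies [15]. Appendix C uses the augmented Tchebycheff idea of [16].

## 6 Conclusion and Future Work

Pareto optimality, coverage and a uniform Lipschitz constant are compatible for two objectives and incompatible for three or more. Theorem 3.1 gives the optimal rate of deterioration under nine combinations of requirements. For $m\ge4$, it also shows that dense coverage with exactly optimal outputs costs polynomially more than dense coverage with outputs within distance $\varepsilon$ of the front.

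Two questions remain: the best dependence on $m$ in Theorem 3.3, and the cost of dense coverage by responsive sweeps.

# Appendix

## A Short Paths in the Pareto Front

### A.1 An auxiliary length estimate

**Lemma A.1.** *For every integer $d\ge0$ and every $\nu\in(0,1]$, there is $\theta=\theta(d,\nu)>0$ with the following property. Let $T>0$, and let $y:[0,T]\to\mathbb R^d$ be continuous and piecewise affine, with left derivative satisfying $\|\dot y_t\|\le1$. Let $n_t$ be constant on each piece $(t_{i-1},t_i]$, with $\|n_t\|\le1$. Suppose*

$$\langle n_t,\dot y_t\rangle\ge\nu,\qquad \langle n_t,y_t-y_s\rangle\ge-\theta(t-s)\qquad(0\le s<t\le T). \tag{3}$$

*Then $\langle n_t,y_T-y_t\rangle\ge\theta T$ for some $t\in(0,T]$. In particular, the curve has diameter at least $\theta T$.*

*Proof.* We use induction on $d$. For $d=0$ the hypothesis cannot hold.

For $d\ge1$, let $\theta'=\theta(d-1,\nu/2)$. Choose $\eta\in(0,1/4]$ so that $\sigma=3(d+1)\sqrt\eta$ satisfies $\sigma\le\nu/2$ and $\sigma+8\sqrt\eta<\theta'$. Put $\zeta=\eta^{d+1}$, fix a finite $\zeta/2$-net $U$ of the unit sphere, and set

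$$a=\frac{\zeta\nu}{4|U|},\quad q=\frac{a\zeta}{8},\quad b=\zeta aq^{|U|+1},\quad \beta=\frac{\min(b,\nu^2)}{16},\quad\theta=\beta\zeta.$$

Say that a point $p$ is *behind* time $t$ if $\rho=\|y_t-p\|$ lies in $(0,t]$ and

$$\langle n_r,y_r-p\rangle\ge-\zeta\rho\quad\text{for all }r\in(t-\rho,t].$$

Its *direction* is $(y_t-p)/\rho$.

**(i) The convex hull of the directions behind $t$ has distance at least $\zeta$ from the origin.** Suppose not. Take the least $l$ for which a convex combination $\sum_{i=1}^l w_iv_i$ of such directions has norm at most $\eta^l$. By Carathéodory's theorem, $2\le l\le d+1$. Every weight is at least $\eta^{l-1}/4$, since otherwise deleting that term and renormalizing gives norm at most $\eta^{l-1}$.

Let $\rho_i$ be the corresponding distances, $\rho=\min_i\rho_i$ and $h=\sqrt\eta\,\rho$. For $r\in(t-h,t]$, put $E_r=\langle n_r,y_t-y_r\rangle$. Then $|E_r|\le h$, and

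$$\langle n_r,v_i\rangle\ge E_r/\rho_i-\zeta\ge-2\sqrt\eta.$$

Averaging the first inequality gives $E_r\sum_iw_i/\rho_i\le2\eta^l$, so $E_r\le8\eta\rho=8\sqrt\eta\,h$. Let $v$ be the direction with the largest weight $w\ge1/(d+1)$. The second inequality, applied to the other directions, gives $w\langle n_r,v\rangle\le\eta^l+2\sqrt\eta$. Hence $|\langle n_r,v\rangle|\le\sigma$.

Project $y$ and $n$ onto $v^\perp$, over the time interval $[t-h,t]$. This changes each inner product $\langle n_r,z\rangle$ by at most $\sigma\|z\|$. The projected curve satisfies (3) with parameters $\nu/2$ and $\theta'$. Yet all its values $E_r$ are at most $(8\sqrt\eta+\sigma)h<\theta'h$, contradicting the induction hypothesis.

**(ii) Regular intervals.** Call an interval *regular* if $\|y_t-y_s\|\ge\beta(t-s)$ for all $s<t$ in it. We show that the restriction of the curve to a regular interval satisfies the conclusion with $b$ in place of $\theta$. Relabel that interval as $[0,T]$.

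Since $\theta=\beta\zeta$, every $y_s$ with $s<t$ is behind $t$. By (i) and separation, each $t>0$ has some $u\in U$ with

$$\langle u,y_t-y_s\rangle\ge\tfrac\zeta2\|y_t-y_s\|\quad\text{for all }s<t.$$

On a subinterval $[s_0,s_1]$, consider

$$W(t)=\sum_{u\in U}\ \max_{s_0\le s\le t}\langle u,y_s-y_{s_0}\rangle.$$

Every summand is Lipschitz and nondecreasing. At a time $t$ interior to a piece, the summand just selected attains its maximum at $t$ and grows at rate at least $\zeta\nu/2$. As $W(s_1)\le|U|\operatorname{diam}y([s_0,s_1])$, this diameter is at least $2a(s_1-s_0)$.

For $j=1,\dots,|U|+1$, we can therefore choose $\tau_j\in[T-q^jT,T]$ with

$$aq^jT\le\rho_j:=\|y_{\tau_j}-y_T\|\le q^jT.$$

Two of the unit vectors $u_j=(y_{\tau_j}-y_T)/\rho_j$, say those with indices $i<j$, are within $\zeta$ of each other. We have $\rho_j/\rho_i\le\zeta/8$ and $\tau_i\le T-\rho_i<\tau_j$. Thus $y_{\tau_i}$ is behind $\tau_j$, with direction within $\zeta/4$ of $-u_i$.

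The average of this direction and $u_j$ has norm less than $\zeta$. By (i), $y_T$ is not behind $\tau_j$. Since $0<\rho_j\le T/2\le\tau_j$, some $r$ satisfies $\langle n_r,y_T-y_r\rangle>\zeta\rho_j\ge bT$.

**(iii) The whole interval is regular.** Within one piece, $\|y_t-y_s\|\ge\nu(t-s)$. Suppose next that $(s,t)$ contains exactly one breakpoint $t_*$. If $t-t_*\ge\nu(t-s)/4$, then (3), used in the limit from the right at $t_*$, gives

$$\|y_t-y_s\|\ge\nu(t-t_*)-\theta(t_*-s)\ge\nu^2(t-s)/8.$$

Otherwise $\|y_t-y_s\|\ge\nu(t_*-s)-(t-t_*)\ge\nu(t-s)/2$. So all sufficiently short intervals satisfy the regularity inequality strictly.

If $[0,T]$ were not regular, there would be a shortest interval $[s,t]$ of positive length with $\|y_t-y_s\|\le\beta(t-s)$. By minimality and continuity, this interval is regular. Part (ii) then gives $r\in(s,t]$ with

$$\|y_t-y_s\|\ge\langle n_r,y_t-y_r\rangle+\langle n_r,y_r-y_s\rangle\ge(b-\theta)(t-s)>\beta(t-s),$$

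a contradiction. Hence $[0,T]$ is regular, and (ii) proves the lemma. ∎

### A.2 Proof of Theorem 3.3

The maximizers of $S$ form a convex subset of $\mathcal P$. It suffices to join each $x\in\mathcal P$ to this set by a short path.

**(i) A step within the front.** Write $G(z)=\max_i z_i$. Pareto optimality gives $G(x-y)>0$ for all $y\in\mathcal J\setminus\{x\}$. If $x$ does not maximize $S$, define

$$\kappa(x)=\max_{y\in\mathcal J\setminus\{x\}}\frac{S(y)-S(x)}{G(x-y)}>0.$$

The ratio is invariant under positive scaling of $y-x$, and is continuous on the unit vectors of the closed cone generated by $\mathcal J-x$. So the maximum is attained. A polytope has finitely many such cones, so $\kappa$ takes finitely many values.

Among the maximizers, let $x^+$ have the largest value of $S$. Write $\kappa=\kappa(x)$. The minimax theorem gives $\mu\in\Omega$ such that

$$S(y)+\kappa\langle\mu,y-x\rangle\le S(x)\quad\text{for all }y\in\mathcal J.$$

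At $y=x^+$ this yields

$$S(x^+)-S(x)\le\kappa\langle\mu,x-x^+\rangle\le\kappa G(x-x^+)=S(x^+)-S(x).$$

Hence $\langle\mu,x-x^+\rangle=G(x-x^+)$, and both $x$ and $x^+$ maximize $\langle\mathbf 1+\kappa\mu,\cdot\rangle$. In particular, $[x,x^+]\subset\mathcal P$.

**(ii) Termination.** Suppose $x^+$ does not maximize $S$ and $\kappa(x^+)\ge\kappa$. Subadditivity of $G$ gives $S(x^{++})-S(x)\ge\kappa G(x-x^{++})$, contradicting the choice of $x^+$. Thus $\kappa$ strictly decreases. Iteration gives a finite path $x^0=x,\dots,x^K$ in $\mathcal P$ along which $S$ increases to its maximum.

**(iii) Length.** Let $\mu^l,\kappa_l$ belong to the step from $x^l$ to $x^{l+1}$. Put $n^l=Q\mu^l$, so $\|n^l\|\le1$. For $z=Q(x^l-x^{l+1})$, which is nonzero by (1),

$$\langle n^l,z\rangle=\max_i z_i\ge\|z\|/m.$$

The inequality holds because $z$ has coordinate sum zero. For $j\ge l+1$, optimality of $x^{l+1}$ for $\mathbf 1+\kappa_l\mu^l$ gives

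$$\langle n^l,x^{l+1}-x^j\rangle\ge\Big(\frac1{\kappa_l}+\frac1m\Big)\big(S(x^j)-S(x^{l+1})\big)\ge0.$$

Traverse $Qx^K,\dots,Qx^0$ at unit speed, using $n^l$ on the piece from $Qx^{l+1}$ to $Qx^l$. This curve satisfies (3) with $d=m-1$ and $\nu=1/m$. Its length is therefore at most $\operatorname{diam}\mathcal P/\theta(m-1,1/m)$. By (1), the original path is longer by a factor of at most $1+\sqrt m$. ∎

## B Proof of Proposition 3.5

A finite connected graph of total length $\ell$ can be traversed by a walk of length at most $2\ell$. Cutting this walk into unit pieces covers the graph by $O(1+\ell)$ 1-patches.

**Part (a).** By (1), a maximal $\varepsilon/2$-separated subset $F\subset\mathcal P$ has $O(\varepsilon^{-(m-1)})$ points. Regard each as a constant patch. Apply Lemma 3.4 with $E=\mathcal P$, using Theorem 3.3.

**Part (b).** Join two points of $F$ by a segment if their distance is at most $\varepsilon$. This graph is connected, because $\mathcal P$ is connected and is covered by the closed $\varepsilon/2$-balls around $F$. A spanning tree has length $O(\varepsilon^{-(m-2)})$ and lies in

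$$E=\{x\in\mathcal J:\operatorname{dist}(x,\mathcal P)\le\varepsilon\}.$$

Each point of $E$ is joined to a nearest point of $\mathcal P$ by a segment in $E$. So Theorem 3.3 and Lemma 3.4 apply, giving the constant $O(\varepsilon^{-\alpha})$.

**Part (c).** It suffices to find an $\varepsilon$-dense connected graph in $\mathcal P$ of length $O(1/\varepsilon)$.

Let $H=\mathcal J-\mathbb R^3_+$ and $\Sigma=\partial H$. Every line parallel to $\mathbf 1$ meets $\Sigma$ once, and no point of $\Sigma$ exceeds another in all coordinates. By (1), $Q$ is a bi-Lipschitz map from $\Sigma$ onto the plane $\mathbf 1^\perp$. We identify the two and put $f_i=Qe_i$. Define

$$W_i=\{y\in\Sigma:y+te_i\in H\text{ for some }t>0\}.$$

Then $\mathcal P=\Sigma\setminus(W_1\cup W_2\cup W_3)$. Every supporting functional of $H$ at $y\in W_i$ has zero $i$th coefficient. Hence the ray $y-\mathbb R_+e_i$ lies in $W_i$. In the plane, this ray has direction $-f_i$.

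Let $x_i^{\max}=\max_{x\in\mathcal J}x_i$ and $A_i=\mathcal P\cap\{x_i=x_i^{\max}\}$. Each $A_i$ is a nonempty two-objective front, hence a point or an arc of length at most 2. By Theorem 3.3, the three sets lie in a connected polygonal graph $B\subset\mathcal P$ of length $O(1)$. The set

$$D=\{y\in\Sigma:y_i<x_i^{\max}\text{ for all }i\}\setminus B$$

is open in $\Sigma$ and contains $\mathcal P\setminus B$.

*Claim. Every $x\in\mathcal P$ is joined to $B$ by a planar segment in $\mathcal P$, possibly of length zero, with direction $f_1$, $f_2$ or $f_3$.*

Suppose this fails for $x$. For each $i$, the maximal initial segment of $x+\mathbb R_+f_i$ contained in $\mathcal P$ lies in $D$. Prolong it within $D$ to a point $y^i\notin\mathcal P$. Then $y^i\in W_{j(i)}$ for some $j(i)$. Moreover $j(i)\ne i$, since otherwise $x\in W_i$. The ray $y^i-\mathbb R_+e_{j(i)}$ avoids $\mathcal P$ and increases no coordinate, so it also lies in $D$.

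The map $i\mapsto j(i)$ has no fixed point, so it is not constant. We obtain a polygonal path in $D$, through $x$, whose two ends are rays with directions $-f_j$ and $-f_{j'}$ for some $j\ne j'$.

Let $l$ be the third index. Take a path in $B$ from a point $a^j\in A_j$ to a point $a^l\in A_l$. Extend it by planar rays with directions $f_j$ and $f_l$. These rays lift to $a^j-\mathbb R_+(\mathbf 1-e_j)$ and $a^l-\mathbb R_+(\mathbf 1-e_l)$, on which one coordinate is maximal. This second path therefore avoids $D$.

The directions $f_j,-f_j,f_l,-f_{j'}$ occur in this cyclic order, up to orientation. The ends of the two paths thus alternate on a large circle, and the paths must intersect. This contradiction proves the claim.

Now take a finite $\varepsilon'$-dense subset of $\mathcal P$, and choose a segment as in the claim for each of its points. For each $i$, divide the plane into strips of width $\varepsilon'$ parallel to $f_i$. Assign each segment to a strip of its own direction that contains it. Only $O(1/\varepsilon')$ strips are used.

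Within a strip, project its segments onto the strip's axis, and retain a minimal subfamily whose projections have the same union. No point is covered three times, so the retained segments have total length $O(1)$. Every discarded segment is within planar distance $\varepsilon'$ of their union.

Together with $B$, the retained segments form a connected, $C\varepsilon'$-dense graph in $\mathcal P$ of length $O(1/\varepsilon')$. Take $\varepsilon'=\varepsilon/C$ and apply Lemma 3.4. ∎

## C Proof of Proposition 3.6

For $z\in\mathbb R^m$, let

$$\xi(z)=\arg\min_{x\in\mathcal J}\sum_i e^{z_i-x_i}.$$

The minimizer is unique and is unchanged when a multiple of $\mathbf 1$ is added to $z$. It is the STCH optimum of [1] for uniform preference, temperature $1/m$, and utopia point $z+t\mathbf 1$ with $t$ large. We have $x=\xi(z)$ exactly when $x$ maximizes $\langle\lambda,\cdot\rangle$ over $\mathcal J$ for $\lambda_i=e^{z_i-x_i}$. In particular, $\xi(z)\in\mathcal P$.

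Let $x=\xi(z)$ and $x'=\xi(z')$, with corresponding vectors $\lambda,\lambda'$. Optimality gives $\langle\lambda-\lambda',x-x'\rangle\ge0$. By the mean value theorem,

$$\lambda_i-\lambda_i'=w_i\big((z_i-z_i')-(x_i-x_i')\big),\qquad e^{\min(z_i,z_i')-1}\le w_i\le e^{\max(z_i,z_i')}.$$

Substituting and applying Cauchy–Schwarz gives

$$\sum_iw_i(x_i-x_i')^2\le\sum_iw_i(z_i-z_i')^2. \tag{4}$$

For $\eta\in(0,1)$, let $\mathcal P_\eta$ consist of all maximizers of functionals $\lambda$ with $\min_i\lambda_i\ge\eta\max_i\lambda_i>0$. Choosing $z_i=\log\lambda_i+x_i$ and subtracting the largest entry shows that

$$\mathcal P_\eta\subset\xi(Z),\qquad Z=\{z\in[-R,0]^m:\max_i z_i=0\},\qquad R=\lceil\log(1/\eta)\rceil+1. \tag{5}$$

**Lemma C.1.** *For $m\ge3$, there is an exact sweep with Lipschitz constant $O(\eta^{-\alpha/2})$ whose image contains $\mathcal P_\eta$.*

*Proof.* Up to permutations of the coordinates, $Z$ is covered by the cubes

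$$z_1=0,\qquad z_i\in[-k_i-1,-k_i]\quad(2\le i\le m),$$

with integers $0\le k_2\le\dots\le k_m<R$. On such a cube, (4) gives

$$\|\xi(z)-\xi(z')\|^2\le e^2\sum_{i=2}^m e^{k_m-k_i}(z_i-z_i')^2.$$

Cut side $i$ into $\lceil e^{(k_m-k_i)/2}\rceil$ equal parts. On each resulting box, $\xi$ becomes a $C$-patch after rescaling the coordinates. The total number of boxes is at most

$$m!\sum_{l=0}^{R-1}\Big(\sum_{j=0}^{l}2e^{(l-j)/2}\Big)^{m-2}\le Ce^{(m-2)R/2}=O\big(\eta^{-(m-2)/2}\big).$$

Apply Theorem 3.3 and Lemma 3.4. ∎

**Part (a).** Given $x\in\mathcal J$, let $y\in\mathcal J$ maximize

$$\min_i(y_i-x_i)+\frac\varepsilon m S(y).$$

Comparison with $x$ gives $y\ge x-\varepsilon\mathbf 1$. By the minimax theorem, $y$ maximizes $\langle\mu+\frac\varepsilon m\mathbf 1,\cdot\rangle$ for some $\mu\in\Omega$. Hence $y\in\mathcal P_{\varepsilon/(2m)}$, and Lemma C.1 applies.

**Part (b).** Define the linear map $Ax=x-\frac\varepsilon mS(x)\mathbf 1$. Its inverse has norm at most 2, and $\mathcal J'=(A\mathcal J+\mathbf 1)/2$ lies in $[0,1]^m$. For $\lambda\in\Omega$,

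$$\Big\langle\lambda+\frac{\varepsilon}{m(1-\varepsilon)}\mathbf 1,\ Ax\Big\rangle=\langle\lambda,x\rangle.$$

Thus $\mathcal P$ maps into the set $\mathcal P_{\varepsilon/m}$ of $\mathcal J'$. Apply Lemma C.1 to $\mathcal J'$ and map the sweep back to $\mathcal J$. Its image contains $\mathcal P$.

If $x,y\in\mathcal J$ satisfy $y_i>x_i+\varepsilon$ for all $i$, then $Ay$ exceeds $Ax$ in every coordinate. The sweep of $\mathcal J'$ is exact, so the resulting sweep of $\mathcal J$ is $\varepsilon$-undominated.

**Part (c).** Take $\eta=\varepsilon/(2m)$ in (5), and put $\delta=e^{-R/2}/m$. The sweep (2) is $\xi(2\log\omega)$. Every $z\in Z$ corresponds to a preference $\omega_i\propto e^{z_i/2}$ in $\Omega_\delta$. By the argument of part (a), the sweep is an exact $\varepsilon$-PCS.

As $\omega'\to\omega$, inequality (4) gives

$$e^{-1}\delta^2\|\phi(\omega)-\phi(\omega')\|^2\le(4+o(1))\|\omega-\omega'\|^2.$$

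The domain is convex, so $\operatorname{Lip}(\phi)\le2\sqrt e/\delta=O(\varepsilon^{-1/2})$.

Along a line toward $e_i$, the objective in (2) is proportional to $be^{-x_i}+F(x)$, with $F$ fixed and $b$ increasing. Let $x,x'$ be the minimizers for $b<b'$. Adding their optimality inequalities gives $(b'-b)(e^{-x_i'}-e^{-x_i})\le0$. Hence $x_i'\ge x_i$, and the sweep is responsive. ∎

## D Proofs of the Lower Bounds

We use the following packing observation. Suppose $N\ge2$ preferences lie in an affine subspace of dimension $q\ge1$, and $\phi$ maps the segment between any two of them to a set of diameter at least $1/8$. Two of these preferences are within distance $CN^{-1/q}$, so

$$\operatorname{Lip}(\phi)\ge cN^{1/q}. \tag{6}$$

### D.1 Proof of Proposition 4.1

Write a point $x$ of the comb as a convex combination of base points and tips. Regard the weights as the law of a random parameter $t\in[0,1]^k$. With $\bar x=(x_1,\dots,x_k)$ and $V=\mathbb E\|t-\bar x\|^2$, we have

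$$\bar x=\mathbb Et,\qquad x_{m-1}=1-\frac{\|\bar x\|^2+V}{k},\qquad x_m=\Pr(\text{base point}).$$

**(i) Nearly optimal points with small $x_m$ have $\bar x$ near $\mathcal T$.** Put $\varepsilon_0=h^2/8$. Suppose $x$ is $\varepsilon_0$-undominated and $x_m\le1/2$. Then $\bar x\le\frac78\mathbf 1$, so $\bar x+2\varepsilon_0\mathbf 1\in[0,1]^k$.

Unbiased random rounding of this vector to the grid has total variance at most $kh^2/4$. It gives a mixture $y$ of base points with

$$\bar y=\bar x+2\varepsilon_0\mathbf 1,\qquad y_m=1,\qquad y_{m-1}-x_{m-1}\ge V/k-4\varepsilon_0-h^2/4.$$

All coordinates other than $m-1$ improve by more than $\varepsilon_0$. Therefore $V/k\le5\varepsilon_0+h^2/4\le h^2$. The tips carry probability at least $1/2$, so

$$\|\bar x-p\|\le\sqrt{2k}\,h\quad\text{for some }p\in\mathcal T. \tag{7}$$

**(ii) Each tip is exposed.** For $p\in\mathcal T$, define

$$\ell_p(x)=2\langle p,\bar x\rangle+kx_{m-1}-k-\|p\|^2=-\mathbb E\|t-p\|^2.$$

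Its linear coefficients are nonnegative and sum to at most $3k$. Its unique maximizer is the tip at $p$, which is therefore Pareto optimal. Every base point has $\|t-p\|^2\ge kh^2/4$. Together with Jensen's inequality, this gives

$$-\ell_p(x)\ge\max\big\{x_mkh^2/4,\ \|\bar x-p\|^2\big\}. \tag{8}$$

**(iii) Packing.** The closed sets $Z_p=\{x:\|\bar x-p\|\le3\sqrt k\,h\}$ are pairwise disjoint. In both cases of the proposition:

- every output with last coordinate at most $3/8$ lies in some $Z_p$;
- every $Z_p$ contains an output $\phi(\omega_p)$ with last coordinate at most $1/4$.

In case (a), the first statement follows from (7). For the second, the CCS condition supplies an output with $-\ell_p\le3k\varepsilon\le kh^2/16$, and (8) applies. In case (b), apply (7) to a Pareto point within $\varepsilon$ of the output for the first statement. For the second, take an output within $\varepsilon$ of each tip.

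For $p\ne p'$, the image of $[\omega_p,\omega_{p'}]$ is connected and meets both $Z_p$ and $Z_{p'}$. It must therefore contain a point with last coordinate greater than $3/8$. By (6),

$$\operatorname{Lip}(\phi)\ge c|\mathcal T|^{1/(m-1)}\ge ch^{-\alpha}.$$

This proves both bounds for general sweeps.

If $\phi$ is responsive, move each $\omega_p$ along a line away from $e_m$ until its last entry equals $\delta$. The preference remains in $\Omega_\delta$, and $\phi_m$ remains at most $1/4$. By connectedness, the output stays in $Z_p$. We may therefore take all $\omega_p$ in one facet, which has dimension $k$. Now (6) gives $\operatorname{Lip}(\phi)\ge c/h$. ∎

### D.2 Proof of Proposition 4.2

**(i) A path avoids the other tips.** For distinct $p,p'\in\mathcal T$,

$$\operatorname{dist}(p',\Gamma_p)>\varepsilon. \tag{9}$$

The first edge stays within sup-distance $a/2$ of $p$, so its distance from $p'$ is at least $a/2$. On the second edge, $y_1-y_2\in a/4+a\mathbb Z$, whereas $p_1'-p_2'\in a\mathbb Z$. Its distance from $p'$ is at least $a/(4\sqrt2)>\varepsilon$. On the third edge all coordinates are at least $1/2$, so the distance is at least $1/4$.

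**(ii) The front has no shortcuts.** We claim that every Pareto point $(x_1,x_2,y)$ satisfies

$$x_1\in I_j\ \text{ and }\ y\in\Gamma_{p_j}\ \text{ for some }j,\qquad\text{and}\qquad y=\mathbf 1\ \text{ if }x_1\in h\mathbb Z. \tag{10}$$

The point maximizes a functional $2bx_1+x_2+\langle w,y\rangle$ with $b>0$ and $w>0$. It is therefore a convex combination of points $X(t)$ at nodes that maximize, among all nodes,

$$F(t)=-(t-b)^2+\langle w,y(t)\rangle.$$

If $b\ge1$, the only maximizing node is $t=1$, and (10) holds. Otherwise choose $j$ with $b\in I_j$. A node outside $I_j$ is strictly worse than the nearer endpoint of $I_j$, because that endpoint is closer to $b$ and has $y=\mathbf 1$. Within $I_j$,

$$\max_{\pm}F(t_j\pm r)=-(r-|b-t_j|)^2+\langle w,g_j(r)\rangle.$$

This is strictly concave in $r$. The maximizing nodes thus use either one breakpoint $r_i$ or two consecutive ones. Their $y$-coordinates lie on a single edge of $\Gamma_{p_j}$, and so does every convex combination of them. If $x_1$ is an endpoint of $I_j$, all weight must be on that endpoint. This proves (10).

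**(iii) Every branch must be visited.** The tip $X(t_j)$ is the unique maximizer of $2t_jx_1+x_2$, so it is Pareto optimal. An exact $\varepsilon$-dense sweep has an output $\phi(\omega_j)\in\mathcal P$ within $\varepsilon$ of it.

Let $l$ be an index for this output in (10). By (9), $p_l=p_j$. If $l\ne j$, then $|l-j|\ge M$. Since $M\ge2$, this would give

$$|\phi_1(\omega_j)-t_j|\ge(M-\tfrac12)h\ge\tfrac34Mh\ge\tfrac32\varepsilon,$$

a contradiction. Thus $\phi_1(\omega_j)\in I_j$. Also $\phi_3(\omega_j)\le1/4+\varepsilon\le1/2$.

For $j\ne j'$, the function $\phi_1$ takes a value in $h\mathbb Z$ somewhere on $[\omega_j,\omega_{j'}]$. There $\phi_3=1$ by (10). Applying (6) with $q=m-1$ and $N\ge c\varepsilon^{-(m-1)}$ gives $\operatorname{Lip}(\phi)\ge c/\varepsilon$. ∎

## E Limitations

(i) The rates are sharp in $\varepsilon$ for fixed $m$. The constant obtained in Theorem 3.3 grows very quickly with $m$.

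(ii) The upper bounds concern return vectors, as does [1, Theorem 2.3]. They do not bound the variation of action probabilities. Apart from (2), the constructions use knowledge of $\mathcal J$ and need not preserve the meaning of $\omega_i$ as the importance of objective $i$.

(iii) The lower bounds are worst-case statements. The hard instances depend on $\varepsilon$ and have polynomially many actions in $1/\varepsilon$.
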